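# Compositions of Signatures and Polyhedra: Balanced Induced Subgraphs of Apex-Minor-Free Graphs Excluding a Planar Signed Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barahona and Mahjoub composed the balanced induced subgraph polytope $P(G)$ along two-node cutsets and deduced a compact extended formulation for series-parallel graphs. Such formulations are now known for bounded treewidth. We prove a composition theorem in which the cutsets may be large and may depend on the solution. For every fixed apex graph $J$ and planar signed graph $H$, it gives a polynomial-size formulation of $P(G)$, and a polynomial algorithm, whenever $G$ has no $J$ minor and no signed $H$ minor. Hence a minor-closed class of signed graphs excluding an apex graph as an unsigned minor has polynomial-size formulations if and only if it omits some planar signed graph. The apex hypothesis is sharp: there are signed apex graphs, excluding a fixed planar signed minor, that require $2^{\Omega(n^{1/10})}$ inequalities.

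**Key words.** composition of polyhedra, extended formulations, balanced subgraphs, odd cycle transversals, signed graph minors

**AMS subject classifications.** 05C83, 05C85, 90C27

## 1. Introduction

When a graph has a small cutset, a polytope associated with it can often be assembled from polytopes associated with the two sides. Used recursively, this technique stops at large grids. We show how to go further for balanced induced subgraphs. Each solution is allowed its own decomposition, and one linear system represents all these decompositions together.

Graphs are finite and loopless. A *signed graph* is a graph $G=(V,E)$ with a set $\Sigma\subseteq E$ of *negative* edges. We put $n=|V|$. A cycle is *odd* if it has an odd number of negative edges, and $G$ is *balanced* if it has no odd cycle, or equivalently if $\Sigma$ is a cut. Writing $x^W$ for the incidence vector of $W$, the *balanced induced subgraph* (BIS) *polytope* is
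$$P(G)=\operatorname{conv}\{x^W \mid W\subseteq V,\ G[W]\text{ is balanced}\}.$$
Optimizing over $P(G)$ is the *maximum* BIS *problem*. When all edges are negative, it is the weighted odd cycle transversal problem. Parallel edges of equal sign do not affect $P(G)$, so we assume $|E|\le n^2$. A *formulation* of a polyhedron is a linear system whose solution set projects onto it.

A *signed minor* is obtained by deleting nodes and edges, reversing the signs on a cut (*switching*), and contracting positive edges. Loops are discarded. A graph is *apex* if deleting some node makes it planar. The graphs of bounded treewidth, the graphs of bounded genus, and the graphs with no $K_5$ minor each exclude an apex graph as a minor.

Barahona and Mahjoub [3] composed $P(G)$ along cutsets of one or two nodes and obtained a formulation of size $O(n)$ for series-parallel graphs. Margot placed such compositions in a general framework; see [5]. Linear-size formulations for bounded treewidth follow from [16], [17]. Polynomial algorithms are also known for planar graphs of maximum degree three [2], for graphs whose blocks are bipartite or have bounded treewidth [8], and for bounded bipartite treewidth [15]. For stable sets, compact formulations exist when the genus and the number of disjoint odd cycles are bounded [4], and it is conjectured in [10] that excluding a planar odd minor suffices for a polynomial algorithm.

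We use several earlier ideas. Flow formulations of dynamic programs are due to Martin, Rardin, and Campbell [18]. Odd faces were used as terminals by Hadlock [14], and for node deletion in [9]. Restricting a recursion to intervals of terminals goes back to [7]. We rely on structure theorems of Dvořák and Thomas [6] and of Protopapas, Thilikos, and Wiederrecht [19]. The latter authors suggested that their theorem should extend results about terminals on few faces.

In §2 we prove the composition theorem, and in §3 two lemmas about grids. In §4 we fix an apex graph $J$ and a planar signed graph $H$, and construct a polynomial-size formulation of $P(G)$ for all $G$ with no $J$ minor and no signed $H$ minor. These classes include every class of bounded treewidth. They also include, for instance, the plane signed graphs with all negative edges on the outer face, which have unbounded treewidth and arbitrarily many disjoint odd cycles. In §5 we show that adding one node to graphs of this last kind can force exponential size. The degree of our polynomial depends on $J$ and $H$, so the linear bound for bounded treewidth is not improved. Acyclic induced subgraphs are not treated.

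## 2. Compositions of signatures

We identify subsets of $E$ with vectors over $GF(2)$. Let $\delta(v)$ be the set of edges at $v$. The cuts are the vectors $\delta\xi=\sum_v\xi(v)\delta(v)$ with $\xi:V\to GF(2)$. We write $\sigma\equiv\sigma'$, and say that $\sigma$ and $\sigma'$ have the same *class*, if $\sigma+\sigma'$ is a cut.

A set $S\subseteq V$ is a *transversal* of $\sigma$ if every cycle of $G-S$ has an even number of edges in $\sigma$. This depends only on the class of $\sigma$. A *state* is a pair $(\sigma,X)$, where $\sigma$ is a class and $X\subseteq V$. Its polyhedron is
$$Q(\sigma,X)=\operatorname{conv}\{x^S\mid S\cup X\text{ is a transversal of }\sigma\}+\mathbb R^V_+ .$$
Let $s_0=(\Sigma,\emptyset)$. Supersets of transversals are transversals, so $P(G)=\{x\ge0\mid \mathbf 1-x\in Q(s_0)\}$. It therefore suffices to describe $Q(s_0)$.

A *rule* $r$ has two *tails* $s_1=(\sigma_1,X_1)$ and $s_2=(\sigma_2,X_2)$, and a *head* $s=(\sigma_1+\sigma_2,X)$. Let $d^r$ be the incidence vector of $(X_1\cup X_2)\setminus X$. A common transversal of $\sigma_1$ and $\sigma_2$ is a transversal of their sum, and hence
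$$Q(s_1)+Q(s_2)+d^r\subseteq Q(s).\tag{2.1}$$

A state $(\sigma,X)$ is *elementary* if $X\cup\{a\}$ is a transversal of $\sigma$ for some node $a$. In that case choose $\sigma$ in its class so that all its edges in $G-X$ meet $a$. Let $N_1$ and $N_0$ be the sets of nodes joined to $a$ in $G-X$ by an edge in $\sigma$ and by an edge outside $\sigma$, respectively. Both are empty if $a\in X$.

**LEMMA 2.1.** *For an elementary state $(\sigma,X)$ and $\mu=1$, the following system is a formulation of $Q(\sigma,X)$:*
$$\begin{aligned}
&y\ge0,\qquad \pi_v\le y_v\quad(v\in N_0),\qquad \pi_v+y_a\ge\mu\quad(v\in N_1),\\
&\pi_v\le\pi_u+y_v\quad(u,v\text{ adjacent in }G-X-a).
\end{aligned}\tag{2.2}$$

*Proof.* The set $S\cup X$ is a transversal exactly when $S$ contains $a$ or meets every $N_0$–$N_1$ path of $G-X-a$. By the node version of the max-flow min-cut theorem, $Q(\sigma,X)$ consists of the vectors $y\ge 0$ that give every such path node-length at least $1-y_a$. This holds exactly when a potential $\pi$ as in (2.2) exists. □

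For $A\subseteq E$, let $\partial A$ be the set of nodes incident with both $A$ and $E\setminus A$. If $v\notin\partial A$, then $\delta(v)\cap A$ is a cut. Thus
$$(\sigma+\delta\xi)\cap A\equiv(\sigma\cap A)+\sum_{v\in\partial A}\xi(v)\,(\delta(v)\cap A).\tag{2.3}$$

A *hierarchy* is a rooted binary tree of edge sets, with root $E$, in which each nonleaf is the disjoint union of its two children. For every transversal $S$ of $\Sigma$, fix $D_S\equiv\Sigma$ such that every edge of $D_S$ has an end in $S$. The *$S$-state* of $A$ is $(D_S\cap A,\ S\cap\partial A)$.

Given a set $\mathcal S$ of states, we form a system as follows. Each rule with head and tails in $\mathcal S$ has a variable $\lambda_r\ge0$. Each elementary $s\in\mathcal S$ has variables $\mu_s\ge0$, $y^s$, $\pi^s$ satisfying (2.2). For the other states put $\mu_s=0$ and $y^s=0$. If $m(r,s)$ is the number of tails of $r$ equal to $s$, the remaining constraints are
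$$\begin{aligned}
\mu_s+\sum_{r\text{ with head }s}\lambda_r-\sum_r m(r,s)\lambda_r&=\begin{cases}1&s=s_0,\\0&s\in\mathcal S\setminus\{s_0\},\end{cases}\\
y&\ge\sum_r\lambda_rd^r+\sum_sy^s.
\end{aligned}\tag{2.4}$$
The size of this system is polynomial in $n$ and $|\mathcal S|$.

**THEOREM 2.2.** *Suppose that every inclusionwise minimal transversal $S$ of $\Sigma$ has a hierarchy whose members have their $S$-states in $\mathcal S$, and whose leaves have elementary $S$-states. Then the system above is a formulation of $Q(s_0)$.*

*Proof.* Take a solution and a weight vector $c\ge0$. Let $f(s)=\min\{cz\mid z\in Q(s)\}$. By Lemma 2.1, $\mu_sf(s)\le cy^s$. By (2.1), $f(s)-f(s_1)-f(s_2)\le cd^r$ for each rule. Multiplying the equation for $s$ by $f(s)$ and summing gives
$$f(s_0)\le\sum_r\lambda_r\,cd^r+\sum_s cy^s\le cy.$$
This holds for all $c\ge 0$, so $y\in Q(s_0)$.

Conversely, take a minimal transversal $S$ and its hierarchy. Every nonleaf, with its children, defines a rule. Let $\lambda_r$ count the occurrences of $r$, and let $\mu_s$ count the leaves with state $s$. For a leaf $A$ with state $s$, the nodes of $S$ that have all their edges in $A$ give a point of $Q(s)$. Let $y^s$ be the sum of these points.

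The equations in (2.4) hold. A node $v\in S$ is counted once on the right side of the inequality, namely at the smallest member containing $\delta(v)$. No other node is counted. Hence $x^S$ is in the projection. The projection is convex and closed upward, so it contains $Q(s_0)$. □

If one hierarchy with $|\partial A|\le k$ serves for all $S$, then (2.3) shows that each member has at most $4^k$ states. This is the usual composition along small cutsets. Theorem 2.2 allows $\partial A$ to be large and the hierarchy to vary. We only need $S\cap\partial A$ to be small and the classes of $D_S\cap A$ to come from a short list.

## 3. Grids and terminals

An $r\times r$ *grid model* consists of disjoint trees indexed by the *positions* $p\in\{1,\dots,r\}^2$, with an edge between the trees of each two adjacent positions. It is *$T$-rooted* if every tree contains a node of $T$. The nodes of $T$ are called *terminals*. Distances between positions are measured in the maximum norm. Graphs of large treewidth have large grid models [20].

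In a tree decomposition, the intersections of adjacent bags are the *adhesion sets*. The *torso* of a bag is the subgraph it induces, with its adhesion sets made into cliques.

We use the following standard operation; compare [6, Lemma 10]. Give each node $x$ of a graph a set $N_x$ of at most $d$ elements, so that the nodes receiving any one element induce a connected subgraph. Replacing each $x$ by $N_x$ in the bags of a tree decomposition gives a tree decomposition with bags at most $d$ times as large. We call this *expanding* $x$ to $N_x$.

**LEMMA 3.1.** *For all $g,d,s$ there is $r$ with the following property. Let $\Gamma$ be a connected graph drawn in a surface of Euler genus at most $g$, with at most $d$ marked nodes and an $r\times r$ grid model. Then the trees of some $s\times s$ subgrid extend to disjoint connected sets $Y_p$, whose nodes are said to have position $p$, such that:*

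(i) *if a node has a position $p$ off the border, each neighbor has a position within distance $1$ of $p$;*

(ii) *for each subsquare, the cycle of the model along its border bounds a closed disc that contains only nodes with positions in the subsquare, and whose interior contains all nodes with positions interior to the subsquare;*

(iii) *no node with a position is within distance $d$ of a marked node.*

*Proof.* Contract the trees. By the theorem of Geelen, Richter, and Salazar [12], a large subgrid is drawn in a disc bounded by its outer cycle. Every other node in this disc lies in a unit square and is connected, within that square, to a corner. Assign these nodes to corners of their squares, keeping each set connected. This gives (i) and (ii).

By (i), a node violating (iii) has its position within distance $d$ of the border or of the position of a marked node. Pass to a subgrid avoiding these positions. □

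A graph is *$a$-nearly embedded* if, after deleting at most $a$ nodes called *apices*, it is the union of a *surface part* and at most $a$ disjoint *vortices*, as follows. The surface part is drawn in a surface of Euler genus at most $a$. A vortex meets it exactly in the *boundary nodes* $u_1,\dots,u_l$. These lie in this order on the boundary of a closed disc that otherwise avoids the drawing and the discs of the other vortices. The vortex has a path decomposition $\beta(u_1),\dots,\beta(u_l)$ with $u_i\in\beta(u_i)$ and $|\beta(u_i)|\le a$.

Given a tree decomposition and a set $T$, call a node of a bag $B$ *red* in $B$ if it is a terminal, or if it lies in an adhesion set of $B$ beyond which there is a terminal not in $B$. The next result is the one-color case of [19, Theorem 1.4]; see also [13].

**THEOREM 3.2** ([19]). *For every $k$ there is $a$ such that a graph with no $T$-rooted $k\times k$ grid model has a tree decomposition, computable in polynomial time, whose adhesion sets have size at most $a$ and whose bags are each of one of two kinds:*

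(i) *a leaf bag all of whose terminals lie in the neighboring bag;*

(ii) *a bag whose torso is $a$-nearly embedded, with every red node an apex or a nonboundary node of a vortex.*

We use it to arrange the terminals in one tree that is compatible with every subgraph of small treewidth.

**LEMMA 3.3.** *Fix $k$, and let $\Gamma$ have no $T$-rooted $k\times k$ grid model. One can find in polynomial time a tree $L$ of maximum degree at most three, with $V(L)\cap V(\Gamma)=T$, such that for every subgraph $F\subseteq\Gamma$ the treewidth of $F\cup L$ is bounded in terms of $k$ and the treewidth of $F$.*

*Proof.* Apply Theorem 3.2. If $|T|\le a$, a path on $T$ will do. Otherwise, deleting the bags of kind (i) leaves a subtree whose bags cover $T$. Let $\tau$ be a minimal subtree of it whose bags $B_t$ cover $T$. By minimality, the adhesion set of each edge of $\tau$ is red in both bags.

Assign each terminal to one bag of $\tau$ containing it. The *ports* of $t$ are the singletons of its assigned terminals and one adhesion set for each edge of $\tau$ at $t$. A port is a red clique of the torso. Its nonapex nodes, if any, therefore lie in one vortex bag $\beta(u)$. Call $u$ its *anchor*.

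Form a path $\Pi_t$ whose nodes are the ports and the boundary nodes. It starts with the ports that have no anchor. It then visits the boundary nodes in order, one vortex after another, each followed by the ports anchored at it. Let $L_t$ be a new copy of $\Pi_t$. For every edge of $\tau$, join the copies of its two ports. Also join each terminal to the copy of its port. The result is $L$.

Now let $F$ have treewidth $w$, and let $W$ be the union of the bags of $\tau$. The neighborhood of each component of $F-W$ lies in an adhesion set. Let $F'$ be $F[W]$ with these neighborhoods made into cliques. Contracting each component and expanding it to its neighborhood shows that $F'$ has treewidth less than $a(w+1)$. Moreover, $F'[B_t]$ is a subgraph of the torso of $B_t$.

Fix $t$. Let $F_0$ consist of the part of $F'$ in the surface part of this torso, together with a path along the boundary of each vortex. Then $F_0$ has bounded treewidth. Indeed, put a marked node in each vortex disc and join it to the boundary nodes. If $F_0$ had a large grid model, Lemma 3.1, applied in the component containing the model, would give a large submodel avoiding all boundary nodes. This submodel would lie in $F'$.

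The graph $F_0\cup\Pi_t$ also has bounded treewidth, since we only add at most $a$ edges, some paths parallel to edges, and pendant or isolated paths. Expand each node $x$ of $\Pi_t$ to the set consisting of $x$, its copy, and $\beta(u)$, where $u$ is $x$ or its anchor, if there is one. Add the apices to every bag. We obtain a decomposition of $F'[B_t]\cup L_t$ of bounded width, in which the nodes of each port lie in a bag with the copy of that port.

These decompositions join along the ports to give one of $F'\cup L$. Finally, attach each component of $F-W$ at a bag containing its neighborhood. □

## 4. Application to apex-minor-free graphs

Fix an apex graph $J$ and a planar signed graph $H$. Let $G$ have no $J$ minor and no signed $H$ minor. In this section *bounded* means bounded in terms of $J$ and $H$, and polynomials have bounded degree. Formulations for the blocks of $G$ can be juxtaposed [3, Theorem 2.1], so we assume that $G$ is $2$-connected.

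The following is the apex case of [6, Theorem 12].

**THEOREM 4.1** ([6]). *There is a bounded $a$ such that $G$ has a tree decomposition, computable in polynomial time, in which every torso is, up to parallel edges, a spanning subgraph of an $a$-nearly embedded graph $\Lambda$ satisfying:*

(i) *every neighbor of an apex is an apex or a vortex node;*

(ii) *every triangle of the surface part bounds a face that is a disc.*

If a surface part contains $K_4$, then four triangular faces fill the surface, and the surface part has just four nodes. Whenever it has at most four nodes, $\Lambda$ has bounded size, and we declare all its nodes to be apices. Thus surface parts contain no $K_4$. By Ramsey's theorem, after enlarging $a$, every clique of $\Lambda$ has at most $a$ nodes.

Until Theorem 4.5 we fix a bag $B$ and its graph $\Lambda$. Let $\Omega$ be the set of apices and vortex nodes. Let $Z$ consist of the boundary nodes and their neighbors in the surface part.

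A *bridge* of $B$ is either a single edge of $G[B]$ or the set of edges meeting a component of $G-B$. Its *attachments* are its nodes in $B$, and they form a clique of $\Lambda$. A *cell* is the union of all bridges with a given set of attachments. Cells are connected and partition $E$. A cell is *special* if it has an attachment in $\Omega$, and *small* otherwise. The attachments of a special cell lie in $\Omega\cup Z$. Those of a small cell form an edge or a triangle of the surface part.

We define an auxiliary graph $M$. Its nodes are those of the surface part, the small cells, and a *hub* $h$, which is omitted if there are no boundary nodes. Its edges are:

- an *incidence* $vC$ for every attachment $v$ of every small cell $C$;
- the edges of the surface part with both ends in $Z$;
- a path along the boundary of each vortex, and an edge from $h$ to each boundary node.

Since $G$ is connected, so is $M$. (If all nodes of $B$ are apices, then $M$ and the graphs derived from it are empty.) We can draw each small cell beside its edge or inside its triangle, draw one hub in each vortex disc, and then identify the hubs. Thus $M$ has Euler genus at most $3a$. Fix an embedding of Euler genus $g\le 3a$ in which all faces are discs.

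For each balanced small cell $C$, choose a function $\eta_C$ on its nodes with $\Sigma\cap C=\delta\eta_C\cap C$. For unbalanced small cells put $\eta_C=0$. Let $\Sigma_0$ be the set of incidences $vC$ with $\eta_C(v)=1$. A path through a balanced small cell $C$ between attachments $u,v$ has the same parity as the path $u,C,v$ has under $\Sigma_0$. A face of $M$ is *odd* if its boundary walk is odd under $\Sigma_0$.

Let $\Gamma$ be the barycentric subdivision of $M$. Its nodes are the nodes, edges, and faces of $M$, and incident objects are adjacent. Let $T$ consist of $Z$, the unbalanced small cells, and the odd faces. Every node of $Z$ is within distance $4$ of $h$ in $\Gamma$.

**LEMMA 4.2.** *There is a bounded $k$ such that $\Gamma$ has no $T$-rooted $k\times k$ grid model.*

*Proof.* Suppose there is a very large one. Apply Lemma 3.1 with $h$ marked and $d=20$, and work far from the border. No node of $Z$ is nearby, so all cells that we meet are small.

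Give each nonattachment node of a cell the position of that cell. The positions of the ends of an edge of $G$ then differ by at most $4$.

To each positioned node $x$ of $\Gamma$ associate a connected subgraph $\hat x$ of $G$. For $x\in B$ it is the node itself. For a cell or an incidence it is the cell. For a face it is the union of the cells on its boundary. Adjacent nodes of $\Gamma$ give intersecting subgraphs. If $x\in T$, then $\hat x$ is unbalanced, because an odd face either has an unbalanced cell on its boundary or gives an odd closed walk in $\hat x$.

For a connected set $\Pi$ of positions, let $G(\Pi)$ be induced by the nodes of all $\hat x$ with $x$ positioned in $\Pi$. This graph is connected and unbalanced. It contains every node of $G$ with position in $\Pi$, and all its nodes have positions within distance $3$ of $\Pi$.

Take a large square array of centers spaced $200$ apart. At each center take a cross $\Pi$ with four arms of length $90$. The graphs $G(\Pi)$ are disjoint. Switch so that each has a positive spanning tree, and contract these trees. Let $l,r$ be the nodes obtained from two neighboring crosses, and let $p$ be the midpoint of their centers.

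Choose an odd cycle $O$ in $G(\{p\})$; it avoids the contracted trees. Let $\Pi_0$ be the box of radius $40$ about $p$. We claim that no single node $x$ separates $O$ from $\{l,r\}$ in the image of $G(\Pi_0)$.

If $x=l$, the straight segment from $p$ to the cross of $r$ gives a path avoiding $x$. The case $x=r$ is symmetric. For any other $x$, consider the rings $\Pi_1$ and $\Pi_2$ of positions whose distances from $p$ lie in $[20,24]$ and $[36,40]$. The graphs $G(\Pi_1)$ and $G(\Pi_2)$ are disjoint, so one of them, $G(\Pi_i)$, avoids $x$. Since $G-x$ is connected, it has a path from $O$ to a distant node. This path reaches a position in $\Pi_i$ before leaving $\Pi_0$. From there we can continue in $G(\Pi_i)$ to the cross of $l$. This proves the claim.

By Menger's theorem there are two disjoint paths from $O$ to $\{l,r\}$. After switching and contracting, these paths and the two arcs of $O$ give a positive and a negative edge between $l$ and $r$. The graphs $G(\Pi_0)$ for different midpoints are disjoint, and each meets only two of the contracted trees. Hence $G$ has as a signed minor a large grid with both signs on every edge.

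A simple subdivision of $H$ is an unsigned minor of a large grid. So $H$ is a signed minor of this doubled grid, a contradiction. □

Now let $S$ be a minimal transversal of $\Sigma$, and write $D=D_S=\Sigma+\delta\xi$. An incidence $vC$ is *live* if $C$ is balanced and $C-S$ contains a path from $v$ to another attachment. All other edges of $M$ are *dead*. A small cell has at most three attachments. Hence its live attachments lie in one component of $C-S$, and a cell with a live incidence has at most one dead incidence.

Define a spanning subgraph $F$ of $\Gamma$ as follows. Join every dead edge to its incident faces. Join a dead incidence $vC$ to $C$, and also to $v$ if $v\in S$. Join every other dead edge to both its ends.

**LEMMA 4.3.** *The graph $F$ has bounded treewidth.*

*Proof.* Otherwise $F$ has a very large grid model. Apply Lemma 3.1 to it in $\Gamma$, with $h$ marked, $d=20$, and $s=41k$. Divide the positions into $k^2$ blocks of size $41\times41$. By Lemma 4.2, some block contains no terminal. Let $p$ be its center. Let $\Phi\subseteq F$ be the cycle of the model around the subsquare of radius $15$ about $p$, and let $\Delta$ be its disc.

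Within this block, $\Phi$ avoids every live incidence $uC$ and both its ends. Indeed, $u$ and $uC$ are isolated in $F$, and $C$ has degree at most one in $F$.

Every edge of $F$ has a dead edge of $M$ as an end. So there is a dead incidence whose position is within distance $1$ of $p$. Its cell is balanced and connected, and hence contains a node $v\in S$. By minimality of $S$, there is an odd cycle $O$ with $V(O)\cap S=\{v\}$.

All cells containing $v$ are small and balanced. They and their attachments have positions within distance $8$ of $p$, so they lie in the interior of $\Delta$. In particular, $O$ is not contained in one cell, and it has at least two nodes in $B$. These nodes divide $O$ into segments, each contained in a cell.

Follow the segments, starting with those that contain $v$. A further segment that starts in the interior of $\Delta$ lies in a balanced small cell and avoids $S$. It therefore corresponds to two live incidences. These avoid $\Phi$, so the segment also ends in the interior of $\Delta$.

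Thus $O$ gives an odd closed walk of $M$ inside $\Delta$. Modulo two, this walk is a sum of boundaries of faces contained in $\Delta$. None of these faces is odd, a contradiction. □

**LEMMA 4.4.** *There is a list $\mathcal C_B$ of classes, computable in polynomial time, with the following property. Every minimal transversal $S$ has a hierarchy whose leaves are the cells of $B$, and in which every member $A$ has $|S\cap\partial A|$ bounded and the class of $D_S\cap A$ in $\mathcal C_B$.*

*Proof.* Let $L$ be the tree given by Lemmas 3.3 and 4.2. Attach every nonboundary vortex node to one boundary node $u$ whose bag $\beta(u)$ contains it. The resulting tree $L^+$ has bounded degree and does not depend on $S$.

*The hierarchy.* By Lemmas 3.3 and 4.3, $F\cup L$ has a tree decomposition of bounded width. Expand each boundary node $u$ to $N_u=\beta(u)$. Expand each edge $e=uv$ of $M[Z]$ to $\{e\}\cup N_u\cup N_v$, and take $N_x=\{x\}$ for all other nodes $x$. This is allowed because $F$ contains the subdivision of $M[Z]$, including the boundary paths. Add the apices to all bags. We obtain a decomposition of bounded width of
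$$F^+=F\cup L^+\cup\Lambda[\Omega\cup Z].$$
The node set of $F^+$ does not depend on $S$.

Give each cell its own leaf bag. For a small cell, this bag contains the node representing the cell. For a special cell, it contains the attachments, which is possible because they form a clique of $F^+$. Root the decomposition and make it binary by duplicating bags. The unions of the cells below the tree nodes form a hierarchy, once empty sets and repetitions are dropped.

For each member $A$ we get a partition $(U,R,U')$ of $V(F^+)$. Here $R$ is a bag, which contains the apices, and no edge joins $U$ to $U'$. The small cells in $A$, and the attachments of the special cells in $A$, lie in $U\cup R$. For the cells outside $A$ they lie in $U'\cup R$.

Let $v\in S\cap\partial A$ with $v\notin R$. By symmetry assume $v\in U$. A cell $C$ outside $A$ contains $v$, and $C$ must be small. The incidence $vC$ is dead, so $v,\,vC,\,C$ is a path of $F$, and this path meets $R$. It follows that $|S\cap\partial A|\le3|R|$.

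*An expression for the class.* Let $E_1$ be the union of the special cells and $E_2$ the union of the unbalanced small cells. For each $v\in Z\setminus\Omega$, choose an edge $e_v$ of $M$ from $v$ to a boundary node. Define a linear map $\iota:GF(2)^{E(M)}\to GF(2)^E$ by
$$\iota(vC)=\delta(v)\cap C,\qquad \iota(e_v)=\delta(v)\cap E_1,$$
and $\iota(e)=0$ for all other edges. It maps the star of $v\in B\setminus\Omega$ to $\delta(v)$. It maps the star of a small cell to the sum of $\delta(u)$ over the nonattachment nodes $u$ of that cell. Both images are cuts.

Define $\xi_0$ on $V(M)$ to be $\xi$ on $B\setminus\Omega$ and zero on $h$ and the boundary nodes. For a balanced small cell $C$, the function $\eta_C+\xi$ is constant on each component of $C-S$. Let $\xi_0(C)$ be its value on the live attachments. For cells with no live incidence put $\xi_0(C)=0$.

Let $D_0=\Sigma_0+\delta\xi_0$, computed in $M$. Every edge of $D_0$ is dead, and $e_v\in D_0$ exactly when $\xi(v)=1$. By the definition of $\eta_C$, every small cell satisfies
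$$D\cap C\equiv(\Sigma\cap C\cap E_2)+\sum_{v:\ vC\in D_0}\iota(vC).$$

Let $D_A\subseteq D_0$ consist of the incidences $vC$ with $C\subseteq A$, the edges $e_v$ with $v\in U$, and the edges of any other type that belong to $U$. Then
$$D\cap A\equiv\bigl(\Sigma\cap A\cap(E_1\cup E_2)\bigr)+\sum_{v\in R\cap B}\xi(v)\,(\delta(v)\cap A\cap E_1)+\iota(D_A).\tag{4.1}$$
To check the contribution of the special cells, consider $\delta(v)\cap A\cap E_1$. This is a cut if $v\notin B$ or $v\in U\cap\Omega$. It is empty if $v\in U'\cap B$ or $v\in B\setminus(\Omega\cup Z)$. It equals $\iota(e_v)$ if $v\in U\cap(Z\setminus\Omega)$. The remaining nodes lie in $R$.

*Counting.* There are polynomially many choices of $R$. The graph $L^+-R$ has a bounded number of components, each contained in $U$ or in $U'$. So, given $R$, there is a bounded number of choices of $U\cap(T\cup\Omega)$.

These choices determine which unbalanced small cells lie in $A$, except for those in $R$. They also determine which special cells lie in $A$, except for the at most $2^{|R|}$ cells with all attachments in $R$. Hence the first two terms of (4.1) have a bounded number of further possibilities.

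Call an edge $e\in D_0$ *exceptional* if $e\in R$, if $e=vC$ with $C\in R$, or if $e=e_v$ with $v\in R$. There are at most $3|R|$ such edges. By the definition of $F$, any other edge of $D_0$ belongs to $D_A$ exactly when it belongs to $U$.

Consider a face outside $R$ that meets no exceptional edge. It is adjacent in $F$ to all edges of $D_0$ on its boundary. So $D_A$ contains all these edges if the face is in $U$, and none otherwise. Since $D_0$ and $\Sigma_0$ have the same parity on every face, the set of faces on which $D_A$ is odd differs from the set of odd faces in $U$ in at most $7|R|$ elements. The latter set is determined by $U\cap T$. Thus there are polynomially many choices for the parities of $D_A$ on the faces.

The face boundaries and $g$ further fixed cycles span the cycle space of $M$. Choose the parities on these cycles too, in $2^g$ ways. The set $D_A$ has no edge within the connected set formed by $h$ and the boundary nodes. Two edge sets with this property and with the chosen parities differ by a cut of $M$. One shore of this cut avoids $h$ and the boundary nodes, so $\iota$ maps it to a cut of $G$. Therefore the class of $\iota(D_A)$ is determined, and it can be computed by solving a linear system over $GF(2)$.

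Let $\mathcal C_B$ consist of the classes obtained from (4.1) over all these choices. □

**THEOREM 4.5.** *Fix an apex graph $J$ and a planar signed graph $H$. If $G$ has no $J$ minor and no signed $H$ minor, then $P(G)$ has a formulation of polynomial size, which can be constructed in polynomial time.*

*Proof.* As above, assume that $G$ is $2$-connected. Root the decomposition of Theorem 4.1. A *part* is either $E$ or the bridge of a component $K$ of $G-B_t$ that lies below the bag $B_t$. There are polynomially many parts $A$, and each has $|\partial A|\le a$.

To $E$ associate the root bag. To the part $A$ given by $K$, associate the highest bag $B$ meeting $K$. Every neighbor of $K$ lies in $B_t$ and in a bag meeting $K$, so it lies in $B$. Since $K$ is connected, $A$ is the union of the bridges of $B$ that have an attachment in $K$. Thus $A$ is a union of cells of $B$, and each bridge of $B$ in $A$ is a single edge or a part with a smaller component.

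Given a minimal transversal $S$, construct a hierarchy recursively, starting from $E$. First split a part $A$ into cells by intersecting it with the members $A'$ of the hierarchy of Lemma 4.4 for its bag. The sets
$$S\cap\partial(A\cap A')\subseteq\partial A\cup(S\cap\partial A')$$
have bounded size. By (2.3), the class of $D_S\cap A'$ leaves at most $2^a$ possibilities for the class of $D_S\cap A'\cap A$.

A balanced small cell $C$ becomes a leaf. Here $D_S\cap C$ is equivalent to a sum of some of the at most three sets $\delta(v)\cap C$, where $v$ is an attachment. The sum of all these sets is a cut. So $D_S\cap C$ is equivalent to zero or to one of them, and its state is elementary.

Split every other cell by removing its bridges one at a time, in a fixed order. The resulting sets do not depend on $S$, and each has at most $a$ nodes in its boundary $\partial$. By (2.3), each has a bounded number of states. Single edges become leaves, and their states are elementary. The other bridges are parts, and we continue with them.

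All classes that occur belong to a list computable in polynomial time, and all sets $S\cap\partial A$ have bounded size. Let $\mathcal S$ consist of all states formed from a listed class and a node set within this size bound. Now apply Theorem 2.2. □

Solving the linear program, and then fixing the variables $x_v$ one at a time, gives the following.

**THEOREM 4.6.** *Under the hypotheses of Theorem 4.5, a maximum weighted BIS can be found in polynomial time.*

**COROLLARY 4.7.** *Let $\mathcal G$ be a class of signed graphs closed under signed minors, whose members have no $J$ minor for some apex graph $J$. The polytopes $P(G)$, $G\in\mathcal G$, have formulations of polynomial size if and only if $\mathcal G$ omits some planar signed graph.*

*Proof.* Sufficiency is Theorem 4.5. For necessity, replace each edge of a planar graph by a positive and a negative edge. The BIS polytope of the result is the stable set polytope of the original graph. Stable set polytopes of planar graphs do not have formulations of polynomial size [1]. □

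## 5. Graphs with an apex

We now show that the hypothesis on $J$ cannot be relaxed. The construction uses a node of degree four to let two signals cross in the plane when one is at most the other. Complementary copies of the signals then remove this restriction.

**LEMMA 5.1.** *For every graph $K$ with $m$ nodes and $q\ge1$ edges, there is a signed graph $G$ with $O(mq^2)$ nodes and a node $z$ such that:*

(i) *$G-z$ has a plane drawing with all negative edges on the outer face;*

(ii) *a face of $P(G)$ projects onto the stable set polytope of $K$.*

*Proof.* The nodes of $G$ will be *pins* and *tests*. Tests are adjacent only to pins, and $z$ is a pin. An *assignment* gives each pin a value in $\{0,1\}$, with $z=0$, so that pins joined by a positive edge agree and pins joined by a negative edge differ. We denote a pin and its value by the same letter. A test is *violated* if it cannot be given a value consistent with all its edges. A node set containing all pins induces a balanced subgraph exactly when, for some assignment, it contains no violated test.

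Let $\nu(p_1,\dots,p_k)$ be $0$ if its arguments agree and $1$ otherwise. This is the violation of a test joined positively to $p_1,\dots,p_k$. A test joined positively to $p$, and also joined to $z$, has violation $p$ or $1-p$, according to the sign of its edge at $z$.

Hence any positive combination of terms $\nu$, plus any linear function, is up to a constant the total weight of the violated tests, for suitable positive weights. The linear part adds only pendant nodes to $G-z$. Deleting exactly the violated tests of the minimizing assignments gives the vertices of a face of $P(G)$.

*Columns.* For each node $i$ of $K$ draw a bundle of $2q$ vertical columns, and place the bundles side by side. Column $j$ is a sequence of $2d_j-1$ pins, where $d_j=\min\{j,2q+1-j\}$, with a test between each two consecutive pins. Join the top pins of consecutive columns in a bundle by negative edges. These are the only negative edges of $G-z$.

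Column $j$ *crosses* the rows $r<d_j$ and *ends* at row $d_j$. Its tests numbered $2r-1$ and $2r$ belong to row $r$. Besides the column pins $u,u'$ above and below it, each such test is adjacent to two new *side pins* $v,v'$, one on each side. To the first and second test of the row associate, respectively,
$$2\nu(u,u',v,v')+u+u'-v-v',\qquad 2\nu(u,u',v,v')-u-u'+v+v'.\tag{5.1}$$
Both terms are nonnegative. The first vanishes exactly when $u=u'\le v=v'$, and the second exactly when $v=v'\le u=u'$. If all these terms vanish, the odd-numbered columns of bundle $i$ carry one value $\alpha_i$, and the even-numbered columns carry $1-\alpha_i$.

*Rows.* In row $r\in\{1,\dots,q\}$ of each bundle, place a pin $b_j$ between columns $j$ and $j+1$, for $r\le j\le2q-r$. A *link* between two pins is a test adjacent to both. Link $b_j$ to each of its two columns as follows. If the column crosses the row, link $b_j$ to the two side pins facing it. If the column ends at the row, link $b_j$ to its last pin. Join the last row pin of each bundle to the first row pin of the next bundle by a positive edge, passing below the ending columns. This gives a drawing as in (i).

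Let row $r$ correspond to the $r$th edge $ii'$ of $K$. In every bundle, one odd-numbered and one even-numbered column end at this row. The term
$$\nu(u,v)+u-v\tag{5.2}$$
is nonnegative and vanishes exactly when $u\le v$. Using tests parallel to existing links, add such a term expressing $\alpha_i\le b$ for a row pin $b$ of bundle $i$. Add another expressing $b'\le1-\alpha_{i'}$ for a row pin $b'$ of bundle $i'$.

*The objective.* We minimize the number of violated links plus $N$ times the sum of all terms (5.1) and (5.2), where $N$ exceeds the number of links. These terms can vanish simultaneously, so they vanish at every minimizer.

Consider a crossing column with value $\gamma$. The side pins of one of its two tests are forced to equal $\gamma$. Those of the other have a common value $\varphi$, which is unrestricted. The links from this column to a neighboring row pin $b$ therefore cost $|b-\gamma|+|b-\varphi|$. For an ending column the cost is $|b-\gamma|$.

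The two columns next to $b$ have complementary values, so their terms $|b-\gamma|$ sum to $1$. Thus the objective is at least the number of row pins. Equality holds exactly when, in each row, all row pins and all values $\varphi$ agree. By (5.2), this can be achieved exactly when $\alpha_i+\alpha_{i'}\le1$ for every edge $ii'$ of $K$. Hence the vectors $\alpha$ of the minimizers are precisely the incidence vectors of the stable sets of $K$.

Finally, for each $i$ add two tests of weight one between $z$ and the top pin of column $1$ of bundle $i$, with violations $\alpha_i$ and $1-\alpha_i$. This adds a constant to the objective. On the resulting face, the coordinate of the second test is $\alpha_i$, which proves (ii). □

Let $H_0$ be the planar signed graph consisting of two disjoint octahedra, with each edge replaced by a positive and a negative edge.

**THEOREM 5.2.** *For infinitely many $n$, there is a signed apex graph $G$ with $n$ nodes and no signed $H_0$ minor such that every formulation of $P(G)$ has $2^{\Omega(n^{1/10})}$ inequalities. The maximum BIS problem is NP-hard for signed apex graphs with no signed $H_0$ minor.*

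*Proof.* Take $G$ from Lemma 5.1. The graph $G-z$ has a plane drawing in which deleting the nodes on the outer face leaves a balanced graph. This property is preserved by deletion, switching, and contraction. A doubled octahedron does not have it, since deleting the nodes of any face leaves a doubled triangle. If $H_0$ were a signed minor of $G$, one of its components would be a signed minor of $G-z$. So $G$ has no signed $H_0$ minor.

There are $m$-node graphs $K$ whose stable set polytopes require $2^{\Omega(\sqrt m)}$ inequalities in every formulation [11]. Taking faces and projections does not increase the number of inequalities required. Since $n=O(m^5)$, the lower bound follows.

For the last assertion, multiply the test weights by $m+1$, and add one to the weight of each test whose coordinate is some $\alpha_i$. Give every pin a weight exceeding the total weight of the tests. A maximum weighted BIS then gives a maximum stable set of $K$. □

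Theorems 4.5 and 5.2 together identify the unsigned classes in which excluding a planar signed minor always suffices.

**COROLLARY 5.3.** *For a minor-closed class $\mathcal M$ of unsigned graphs, the following are equivalent:*

(i) *for every planar signed graph $H$, the signed graphs with underlying graph in $\mathcal M$ and no signed $H$ minor have BIS polytopes with formulations of polynomial size;*

(ii) *$\mathcal M$ omits some apex graph.*

Theorem 5.2 also applies to induced bipartite subgraphs. Replace each positive edge of $G$, and of $H_0$, by a path of two negative edges. Requiring the new nodes to be present recovers $P(G)$ as a face, and the argument for the excluded minor is unchanged. Thus, unless P = NP, the analogue for weighted odd cycle transversal of the stable set conjecture in [10] is false.
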